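# Rank-completing perturbations of singular matrix polynomials: defective eigenvalues and the probability of failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A square singular matrix polynomial of known normal rank can be made regular by a rank-completing perturbation, after which an orthogonality test on eigenvectors identifies its eigenvalues. Hochstenbach, Mehl, and Plestenjak proved this for semisimple eigenvalues and generic perturbations. We remove the semisimplicity assumption, show that all partial multiplicities are generically preserved, and determine exactly which perturbations are exceptional. For uniformly distributed complex perturbation directions we then analyze the test with a threshold $\delta$ and a backward error $\varepsilon\le\delta$. If the largest partial multiplicity is $m\ge1$, the test fails with probability $O((\varepsilon/\delta)^2+\delta^{2/m})$, where the constant depends on the problem and the second term has an extra factor $\log(1/\delta)$ if $m=1$. For worst-case backward errors this order is exact under a nondegeneracy condition, which is automatic for pencils with a nonzero minimal index.

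## 1. Introduction

Let
$$P(\lambda)=A_0+\lambda A_1+\cdots+\lambda^dA_d$$
be a complex $n\times n$ matrix polynomial of degree $d\ge1$ whose normal rank $\max_\zeta\operatorname{rank}P(\zeta)$ is $r=n-k$, with $1\le k<n$. Its finite eigenvalues are the points at which the rank drops below $r$. One way to compute them is to form the *rank-completing perturbation*
$$\widetilde P(\lambda)=P(\lambda)+\tau\,UQ(\lambda)V^*,\tag{1}$$
where $U,V\in\mathbb C^{n\times k}$, $\tau\neq0$, and $Q$ is a regular $k\times k$ matrix polynomial of degree at most $d$. One keeps those eigenvalues of $\widetilde P$ whose right and left eigenvectors satisfy $V^*x=0$ and $U^*y=0$. In practice, unit eigenvectors are tested by
$$\max(\|V^*x\|,\|U^*y\|)<\delta.\tag{2}$$

Hochstenbach, Mehl, and Plestenjak developed this method and its projection and augmentation variants for pencils [12, 13, 14]; see [19] for a sparse version and [6, Sec. 14] for a survey. For pencils, the Kronecker form shows that Jordan blocks are preserved. For higher degree, the main theorem of [15], Theorem 3.2, justifies the method for generic $U,V$, provided that the eigenvalues of $P$ are semisimple and those of $Q$ are simple and different from them. The defective case is supported there only by experiments [15, Rem. 3.4].

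On the quantitative side, Kressner and Plestenjak [16] proved that the condition number of a simple true eigenvalue of a perturbed pencil is unlikely to be much larger than its weak condition number in the sense of Lotz and Noferini [18]. A method based on small full-rank perturbations is analyzed in [17]. These results do not give the probability that (2) makes all of its decisions correctly.

We strengthen [15, Thm. 3.2] in three ways. Assume that $P$ and $Q$ have no common eigenvalue.

- Theorem 3.3 has no restriction on the multiplicities of $P$ or $Q$. It gives the partial multiplicities of the true eigenvalues and identifies the exceptional pairs $(U,V)$.
- Theorem 4.2 bounds the probability that uniformly distributed complex $U,V$ lie close to the exceptional set. It follows that, with high probability, only pseudo-eigenvalues of $P$ can pass (2). The constants are explicit and independent of the conditioning of $P$.
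- Theorem 5.2 bounds the failure probability of (2) for such $U,V$ in the presence of backward errors. It gives a matching lower bound under a nondegeneracy condition, and thereby the best order of the threshold.

To our knowledge, the last two results are new even for pencils.

Section 2 fixes the notation, and Section 3 contains the exact results. Section 4 treats the distance to the exceptional set and Section 5 the failure probability. Conclusions follow in Section 6, and a volume estimate is proved in the appendix.

## 2. Preliminaries

We write $\widehat{\mathbb C}=\mathbb C\cup\{\infty\}$ and use the chordal distance $\chi(z,w)=|z-w|(1+|z|^2)^{-1/2}(1+|w|^2)^{-1/2}$. The norm $\|\cdot\|$ is the 2-norm. A property holds *generically* if it holds outside a proper algebraic set of pairs $(U,V^*)$.

By the Smith form, there are unimodular $E,F$ with $EPF=\operatorname{diag}(D,0)$, where $D$ is the $r\times r$ diagonal matrix of invariant polynomials. The *partial multiplicities* of $P$ at $z\in\mathbb C$ are the positive orders of vanishing of these polynomials at $z$. They are unchanged under multiplication by square matrix polynomials that are nonsingular at $z$; see [8].

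For a matrix polynomial $G$ of degree at most $d$, the structure at $\infty$ is that of $\operatorname{rev}G(\lambda)=\lambda^dG(1/\lambda)$ at $0$. We denote the set of eigenvalues of $P$ by $\Lambda\subset\widehat{\mathbb C}$ and put $\ell=|\Lambda|$.

Let $S_R$ and $S_L$ be $n\times k$ minimal bases with $PS_R=0$ and $S_L^TP=0$. Their column degrees are the right and left minimal indices, with sums $M$ and $N$, respectively. By the index sum theorem [5], $P$ has $dr-M-N$ eigenvalues, counted with algebraic multiplicity.

A polynomial basis is minimal if and only if it has full rank at every $z\in\mathbb C$ and the matrix of the leading coefficients of its columns has full rank [7]. We denote these matrices by $S_R(\infty)$ and $S_L(\infty)$. By this criterion, reversing each column gives minimal bases for $\operatorname{rev}P$. Thus the $k$-dimensional *singular spaces*
$$\mathcal X(z)=\operatorname{range}S_R(z),\qquad \mathcal Y(z)=\operatorname{range}\overline{S_L(z)}$$
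depend smoothly on $z\in\widehat{\mathbb C}$. For finite $z\notin\Lambda$ they are the kernels of $P(z)$ and $P(z)^*$.

Following [15, Lem. 3.1], we consider
$$f(\lambda)=\det\big(V^*S_R(\lambda)\big),\qquad g(\lambda)=\det\big(S_L(\lambda)^TU\big).$$
We regard these polynomials as having formal degrees $M$ and $N$. So $f(\infty)$ is the coefficient of $\lambda^M$, and a nonzero $f$ has $M$ zeros in $\widehat{\mathbb C}$.

Two symmetries will be used throughout. Reversal replaces $f$ by $\lambda^Mf(1/\lambda)$, and similarly for $g$, so local statements need only be proved at finite points. Replacing $(P,Q,U,V)$ by $(P^T,Q^T,\overline V,\overline U)$ interchanges left and right.

**Definition 2.1.** The *exceptional set* $\Sigma$ consists of all $(U,V)$ such that $f$ and $g$ have a common zero in $\widehat{\mathbb C}$, or one of them vanishes at a point of $\Lambda$.

Equivalently, $\Sigma$ is the zero set of
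$$\Phi=\operatorname{Res}(f,g)\prod_{\lambda\in\Lambda}f(\lambda)g(\lambda),\tag{3}$$
where the resultant is taken with the formal degrees. (If $M=N=0$, the resultant is $1$ and $\Lambda\ne\emptyset$.) By the Cauchy–Binet formula, $\Phi$ is homogeneous of degree $M+\ell$ in the $k\times k$ minors of $U$, and of degree $N+\ell$ in those of $V^*$.

## 3. Main results

The proof in [15] constructs eigenvectors and counts them, which is why it needs semisimplicity. We factor $\widetilde P$ instead, starting from the standard rank factorization given by the Smith form.

**Lemma 3.1.** *We have $P=LDR$, where the $n\times r$ and $r\times n$ matrix polynomials $L$ and $R$ satisfy $\operatorname{range}L(z)=\mathcal Y(z)^\perp$ and $\ker R(z)=\mathcal X(z)$ for all $z\in\mathbb C$. Moreover,*
$$\det\begin{bmatrix}R\\V^*\end{bmatrix}=c_1f,\qquad \det\begin{bmatrix}L&U\end{bmatrix}=c_2\,g,$$
*with nonzero constants that do not depend on $U,V$.*

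*Proof.* Let $L$ consist of the first $r$ columns of $E^{-1}$. Partition $F=[F_1\ F_2]$ and $F^{-1}=\left[\begin{smallmatrix}R\\R_0\end{smallmatrix}\right]$ after $r$ columns and rows. Then $P=LDR$, and $L,R$ have full rank at every point. From $PS_R=0$ we get $RS_R=0$, so $\ker R(z)=\mathcal X(z)$ and $S_R=F_2T$ with $T=R_0S_R$.

Since $S_R$ has full rank everywhere, $\det T$ has no zeros and is a nonzero constant. Now take determinants in
$$\begin{bmatrix}R\\V^*\end{bmatrix}F=\begin{bmatrix}I_r&0\\V^*F_1&V^*F_2\end{bmatrix}$$
and use $\det(V^*F_2)=f/\det T$. The statements for $L$ follow by transposition. ∎

The next lemma is essentially [15, Lem. 3.1]. We give a short proof that does not need the appendix of that paper.

**Lemma 3.2.** *Let $\Gamma\subset\widehat{\mathbb C}$ be finite. Generically, the $M+N$ zeros of $f$ and $g$ are pairwise distinct and lie outside $\Gamma$. In particular, $\Phi\not\equiv0$.*

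*Proof.* For fixed $z\in\widehat{\mathbb C}$, the choice $V=S_R(z)$ shows that $f(z)$ is a nonzero polynomial in $V^*$. Likewise $g(z)$ is a nonzero polynomial in $U$. We can therefore choose $V$ so that $f$ has no zero in $\Gamma\cup\{\infty\}$, and then $U$ so that $g$ vanishes neither there nor at a zero of $f$. These conditions express the nonvanishing of a polynomial, so they hold generically. By symmetry, it remains to exclude multiple finite zeros of $f$ when $M>0$.

Let $\mu(\lambda)$ be the vector of $k\times k$ minors of $S_R(\lambda)$. It has degree $M$ and vanishes nowhere in $\mathbb C$, so it is not a scalar polynomial times a constant vector. Hence some $\mu_i\mu_j'-\mu_j\mu_i'$ is not identically zero, and $\mu'(z)$ is a multiple of $\mu(z)$ for only finitely many $z$.

Fix any other $z$. As a polynomial in $V^*$, $f(z)$ is irreducible, being a determinant of $k^2$ independent linear forms. The polynomial $f'(z)$ is homogeneous of the same degree. It is not a multiple of $f(z)$, by the Cauchy–Binet formula and the linear independence of the minors of $V^*$. So $f(z)=f'(z)=0$ defines a set of dimension at most $nk-2$.

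For the finitely many remaining $z$, the dimension is at most $nk-1$. The variety of all $(z,V^*)$ with $f(z)=f'(z)=0$ therefore has dimension at most $nk-1$, and its projection to $\mathbb C^{k\times n}$ lies in a proper algebraic set. ∎

**Theorem 3.3.** *Let $Q$ be a regular $k\times k$ matrix polynomial of degree at most $d$, let $\tau\ne0$, and let $U,V\in\mathbb C^{n\times k}$.*

1. *The polynomial (1) satisfies*
$$\det\widetilde P=c_1c_2\,\tau^k\,f\,g\,\det D\,\det Q.$$
*It is regular if and only if $f,g\not\equiv0$. In that case, the algebraic multiplicity of each $z\in\widehat{\mathbb C}$ is the sum of its multiplicities for $P$, $Q$, $f$, and $g$.*
2. *If $f(z)g(z)\neq0$, then the partial multiplicities of $\widetilde P$ at $z$ are those of $P$ together with those of $Q$.*

*Suppose in addition that $P$ and $Q$ have no common eigenvalue.*

3. *Let $\widetilde P$ be regular. Then $(U,V)\notin\Sigma$ if and only if every eigenvalue of $P$ keeps its partial multiplicities in $\widetilde P$, and no other eigenvalue of $\widetilde P$ has right and left eigenvectors with $V^*x=0$ and $U^*y=0$.*
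4. *Let $(U,V)\notin\Sigma$, and let $f$ and $g$ be nonzero at the eigenvalues of $Q$. Then $\widetilde P$ is regular, and its $dn$ eigenvalues are independent of $\tau$ and form four disjoint groups. Below, $x$ and $y$ are arbitrary right and left eigenvectors.*
   - *(a) (True) The $dr-M-N$ eigenvalues of $P$, with their partial multiplicities. Here $V^*x=0$ and $U^*y=0$, and the same holds for all vectors in right and left Jordan chains.*
   - *(b) (Right random) The $M$ zeros of $f$. Here $V^*x=0$ and $U^*y\ne0$.*
   - *(c) (Left random) The $N$ zeros of $g$. Here $V^*x\neq0$ and $U^*y=0$.*
   - *(d) (Prescribed) The $dk$ eigenvalues of $Q$, with their partial multiplicities. Here $V^*x\neq0$ and $U^*y\ne0$.*

*Generically, the hypotheses on $(U,V)$ in part 4 hold and the random eigenvalues are simple.*

*Proof.* By reversal, it suffices to consider finite $z$. Parts 1 and 2 follow from Lemma 3.1 and the identity
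$$\widetilde P=\begin{bmatrix}L&U\end{bmatrix}\begin{bmatrix}D&0\\0&\tau Q\end{bmatrix}\begin{bmatrix}R\\V^*\end{bmatrix}.\tag{4}$$
For the rest we use two observations and their left counterparts.

(A) *If $g(z)\ne0$ and $Q(z)$ is nonsingular, then $V^*$ annihilates every right Jordan chain of $\widetilde P$ at $z$.* Indeed, for a chain $x_0,\dots,x_{j-1}$, the polynomial $x(\lambda)=\sum_i(\lambda-z)^ix_i$ satisfies $\widetilde P(\lambda)x(\lambda)=O((\lambda-z)^j)$. Since $S_L^T\widetilde P=\tau(S_L^TU)QV^*$, we obtain $V^*x(\lambda)=O((\lambda-z)^j)$. Thus $V^*x_i=0$ for all $i$.

(B) *If $z\notin\Lambda$, there is $x\ne0$ with $\widetilde P(z)x=0$ and $V^*x=0$ if and only if $f(z)=0$.* Indeed, the two equations say that $x\in\ker P(z)\cap\ker V^*=\mathcal X(z)\cap\ker V^*$.

If $(U,V)\notin\Sigma$, the two properties in part 3 follow from part 2 and (B). If $(U,V)\in\Sigma$, there are two cases. Either $fg$ vanishes at an eigenvalue of $P$, whose algebraic multiplicity then increases by part 1, or $f$ and $g$ have a common zero outside $\Lambda$, which violates the second property by (B).

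In part 4 we have $f,g\not\equiv0$, because $Q$ has $dk\ge1$ eigenvalues. Parts 1 and 2 give the groups and the multiplicities. All the stated orthogonality relations follow from (A), and all the inequalities from (B). The final assertion is Lemma 3.2. ∎

**Remark 3.4.** For pencils and diagonalizable $Q$, the statement on Jordan chains is [13, Cor. 3.10]. Note also that a nonzero polynomial in $(U,V^*)$ cannot vanish on all real pairs, or on all complex pairs with $U=V$. The generic conclusions therefore hold for almost every pair of either kind. The second choice preserves Hermitian structure if $Q$ is Hermitian and $\tau$ is real, as in the pencil case [14].

The same argument removes semisimplicity from [15, Props. 3.5 and 3.7].

**Proposition 3.5.** *Suppose that $f,g\not\equiv0$ and that neither vanishes at a point of $\Lambda$. Let $U_\perp,V_\perp$ be bases of $\ker U^*,\ker V^*$. Let $Q_1,Q_2$ be regular $k\times k$ matrix polynomials of degree at most $d$ without eigenvalues in $\Lambda$. Then*
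$$U_\perp^*PV_\perp\qquad\text{and}\qquad P_a=\begin{bmatrix}P&UQ_1\\Q_2V^*&0\end{bmatrix}$$
*are regular and have the eigenvalues of $P$ with unchanged partial multiplicities. Their other eigenvalues are the zeros of $f$ and $g$ and, for $P_a$, the eigenvalues of $Q_1$ and $Q_2$.*

*Proof.* Since $f,g\not\equiv0$, the matrices $U,V$ have full rank. We have $U_\perp^*PV_\perp=(U_\perp^*L)D(RV_\perp)$ and
$$P_a=\begin{bmatrix}L&U&0\\0&0&I\end{bmatrix}\begin{bmatrix}D&0&0\\0&0&Q_1\\0&Q_2&0\end{bmatrix}\begin{bmatrix}R&0\\V^*&0\\0&I\end{bmatrix}.$$
The matrix $\left[\begin{smallmatrix}R\\V^*\end{smallmatrix}\right][V_\perp\ V]$ is block triangular with diagonal blocks $RV_\perp$ and $V^*V$, and similarly on the left. Hence, in both factorizations, the determinants of the outer factors are nonzero constant multiples of $g$ and $f$. We conclude as from (4). ∎

## 4. Distance to the exceptional set

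From now on, $\tau$ is absorbed into $Q$. The matrices $U,V$ are independent and uniformly distributed among the complex $n\times k$ matrices with orthonormal columns.

For $G(\lambda)=\sum_{i=0}^d\lambda^iG_i$ put
$$\|G\|_*=\Big(\sum_{i=0}^d\|G_i\|^2\Big)^{1/2},\qquad G[z]=\Big(\sum_{i=0}^d|z|^{2i}\Big)^{-1/2}G(z),\qquad G[\infty]=G_d,$$
so that $\|G[z]\|\le\|G\|_*$. Let $\sigma(z)$ be the $r$th largest singular value of $P[z]$, and let $q(z)=\sigma_{\min}(Q[z])$. The function $\sigma$ vanishes exactly on $\Lambda$, and we call its sublevel sets the pseudospectra of $P$.

If $X,Y$ are orthonormal bases of $\mathcal X(z),\mathcal Y(z)$, define
$$s_R(z)=\sigma_{\min}(V^*X)=\sin\varphi_R(z),\qquad s_L(z)=\sigma_{\min}(U^*Y)=\sin\varphi_L(z).$$
Here $\varphi_R(z)\in[0,\pi/2]$ is the smallest angle between $\mathcal X(z)$ and $\ker V^*$. It vanishes exactly when $f(z)=0$. The same holds on the left.

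We call $(z,x,y)$ an *$\varepsilon$-triple* if $x,y$ are unit vectors with $\|\widetilde P[z]x\|\le\varepsilon$ and $\|y^*\widetilde P[z]\|\le\varepsilon$. It is *accepted* if (2) holds.

**Lemma 4.1.** *Let $z\in\widehat{\mathbb C}$, and evaluate $\sigma,q,s_L,s_R$ at $z$.*

1. *Every $\varepsilon$-triple $(z,x,y)$ satisfies $q\,s_L\|V^*x\|\le\varepsilon$ and $q\,s_R\|U^*y\|\le\varepsilon$.*
2. *If it is accepted, then $\sigma\max(s_L,s_R)\le\varepsilon+(\|P\|_*+\|Q\|_*)\,\delta$.*
3. *We have $\sigma_{\min}(\widetilde P[z])\ge\frac12s_Ls_R\min(\sigma,q)$.*

*Proof.* Part 1 follows from $Y^*\widetilde P[z]=(Y^*U)Q[z]V^*$ and symmetry.

For the other parts, write $P[z]=Y_\perp P_0X_\perp^*$, where $[X\ X_\perp]$ and $[Y\ Y_\perp]$ are unitary. Then $\sigma_{\min}(P_0)=\sigma$. For an accepted triple,
$$\sigma\sin\angle(x,\mathcal X(z))\le\|P[z]x\|\le\varepsilon+\|Q\|_*\delta.$$
Taking sines in $\varphi_R\le\angle(x,\mathcal X(z))+\angle(x,\ker V^*)$ gives $s_R\le\sin\angle(x,\mathcal X(z))+\delta$. Part 2 follows from $\sigma\le\|P\|_*$ and symmetry.

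Finally, $\widetilde P[z]=[Y_\perp\ U]\operatorname{diag}(P_0,Q[z])\,[X_\perp\ V]^*$. The smallest eigenvalue of the Gram matrix of $[Y_\perp\ U]$ is
$$1-\|Y_\perp^*U\|=1-(1-s_L^2)^{1/2}\ge s_L^2/2.$$
The analogous bound holds for $[X_\perp\ V]$, which proves part 3. ∎

Membership in $\Sigma$ depends only on the ranges of $U$ and $V$. We give the Grassmannian $\mathbb G$ of $k$-dimensional subspaces of $\mathbb C^n$ its usual geodesic distance, the 2-norm of the vector of principal angles. Let $\theta$ be the distance from $(U,V)$ to $\Sigma$ in the Riemannian product $\mathbb G\times\mathbb G$.

The idea of bounding such a distance through the volume of a tube is taken from Demmel [4]; see also [3]. The interpretation of a smallest angle as a distance in a Grassmannian is used in [2].

**Theorem 4.2.** *We have*
$$\theta=\min\Big\{\min_{z\in\widehat{\mathbb C}}\big(\varphi_L(z)^2+\varphi_R(z)^2\big)^{1/2},\ \min_{\lambda\in\Lambda}\varphi_L(\lambda),\ \min_{\lambda\in\Lambda}\varphi_R(\lambda)\Big\}\tag{5}$$
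*and, for all $t>0$,*
$$\operatorname{Prob}(\theta<t)\le kr(M+N+2\ell)\,t^2\le2dkr^2t^2.\tag{6}$$
*Consequently, for $0<\eta<1$, the following holds with probability at least $1-\eta$. For all $Q,\varepsilon,\delta$, every accepted $\varepsilon$-triple $(z,x,y)$ satisfies*
$$\sigma(z)\le\pi r\sqrt{dk/\eta}\;\big(\varepsilon+(\|P\|_*+\|Q\|_*)\,\delta\big).\tag{7}$$

*Proof.* We first show that $\varphi=\varphi_R(z)$ is the distance from $V$ to the set $\{f(z)=0\}\subset\mathbb G$. Suppose that $W$ is $n\times k$ with orthonormal columns and $W^*x=0$ for a unit vector $x\in\mathcal X(z)$. Then
$$\sin\varphi\le\|V^*x\|\le\|V^*(I-WW^*)\|.$$
The right side is the sine of the largest principal angle between $V$ and $W$, so their distance is at least $\varphi$.

Conversely, some unit vector $x\in\mathcal X(z)$ has the form $w\cos\varphi+v\sin\varphi$, with unit vectors $w\in\ker V^*$ and $v\in\operatorname{range}V$. Replacing the direction $v$ in $\operatorname{range}V$ by $v\cos\varphi-w\sin\varphi$ gives a subspace orthogonal to $x$ at distance $\varphi$. The same argument applies on the left, and (5) follows from Definition 2.1.

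The first inequality in (6) is Lemma A.1 applied to (3). The second follows from $M+N+\ell\le dr$.

Now take $t=r^{-1}\sqrt{\eta/(2dk)}$. With probability at least $1-\eta$ we have $\theta\ge t$. Then $\max(s_L,s_R)\ge\sqrt2\,t/\pi$ on all of $\widehat{\mathbb C}$, and Lemma 4.1(2) gives (7). ∎

Conversely, every $z$ with $\sigma(z)\le\varepsilon$ occurs in an accepted $\varepsilon$-triple. Indeed, the span of the last $k+1$ right singular vectors of $P[z]$ meets $\ker V^*$ nontrivially, and similarly on the left. So the set of acceptable points is enclosed between two pseudospectra of $P$.

**Example 4.3.** Let $P(\lambda)=\left[\begin{smallmatrix}\lambda^2&-\lambda\\-\lambda&1\end{smallmatrix}\right]$. Then $k=r=M=N=1$, $\ell=0$, and $S_R=S_L=[1\ \lambda]^T$. A pair is exceptional exactly when $U$ and $\overline V$ are parallel, so $\theta=\angle(U,\overline V)/\sqrt2$. For small $t$,
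$$\operatorname{Prob}(\theta<t)=\sin^2(\sqrt2\,t)=2t^2+O(t^4).$$
Thus the first bound in (6) is attained to leading order.

## 5. Failure probability and choice of the threshold

If $\Lambda=\emptyset$ and $\varepsilon\le\delta$, then (7) shows that no triple is accepted, except with probability $O(\delta^2)$. We now assume that $\Lambda\neq\emptyset$, and let $m$ be the largest partial multiplicity of $P$, including those at $\infty$.

Fix a regular $Q$ without eigenvalues in $\Lambda$. Fix also $\rho\in(0,1)$ such that the closed chordal discs of radius $\rho$ around the points of $\Lambda$ are disjoint and contain no eigenvalue of $Q$.

We model a backward stable eigensolver as follows. An *$\varepsilon$-output* is a list of $dn$ $\varepsilon$-triples $(z_i,x_i,y_i)$ in which the $z_i$ are the eigenvalues, with multiplicities, of a regular polynomial $\widetilde P+\Delta$ with $\deg\Delta\le d$ and $\|\Delta\|_*\le\varepsilon$. For instance, one may take unit eigenvectors of $\widetilde P+\Delta$.

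The output is *correct* if the accepted $z_i$ can be paired one-to-one with the eigenvalues of $P$, repeated by algebraic multiplicity, so that partners have chordal distance at most $\rho$. Put
$$p(\varepsilon,\delta)=\operatorname{Prob}(\text{some }\varepsilon\text{-output is not correct}),\qquad 
h(\delta)=\begin{cases}\delta^2\log(1/\delta),&m=1,\\ \delta^{2/m},&m\ge2.\end{cases}$$
Note that $\Delta$ may depend on $U$ and $V$.

The lower bound requires a singular space that moves at an eigenvalue with a longest Jordan chain:

**(N)** There is $\lambda_0\in\Lambda$ with a partial multiplicity equal to $m$ such that $\operatorname{range}S'(\lambda_0)\not\subseteq\operatorname{range}S(\lambda_0)$ for $S=S_R$ or $S=S_L$.

For $\lambda_0=\infty$ the condition refers to $\operatorname{rev}P$ at $0$. It holds for every pencil with $M+N>0$. Indeed, in Kronecker coordinates the columns of a minimal basis are vectors $[1\ \lambda\ \cdots\ \lambda^j]^T$ with disjoint supports, and for $j\ge1$ such a vector is nowhere parallel to its derivative.

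The beta distribution in the next proof was used for the same component in [16, Prop. 3].

**Lemma 5.1.** *Fix $z\in\widehat{\mathbb C}$. Then $s_L(z)$ and $s_R(z)$ are independent, and each is at most $t$ with probability at most $3kr\,t^2$.*

*Fix also a unit vector $e\perp\mathcal Y(z)$. Almost surely, $\operatorname{span}(e)+\mathcal Y(z)$ contains a unit vector $y_1$ with $U^*y_1=0$ that is unique up to phase. With $\gamma=|e^*y_1|$ and $c_0=(6kr)^{-1/2}$,*
$$\operatorname{Prob}\big(c_0t\le s_L(z)\le\gamma\le t\big)\ge t^2/2\qquad(0<t\le1).$$

*Proof.* Independence is inherited from $U$ and $V$. Lemma A.1 applied to $g(z)$ gives $\operatorname{Prob}(\varphi_L(z)<t)\le kr\,t^2$. The tail bound follows from $\varphi_L\le\pi s_L/2$ and symmetry.

By unitary invariance, the line through $y_1$ is uniformly distributed in a space of dimension $k+1$. Hence $\gamma^2\sim\operatorname{Beta}(1,k)$ and $\operatorname{Prob}(\gamma\le t)=1-(1-t^2)^k\ge t^2$. Also $s_L(z)\le\sin\angle(y_1,\mathcal Y(z))=\gamma$. It remains to subtract $\operatorname{Prob}(s_L(z)<c_0t)\le t^2/2$. ∎

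**Theorem 5.2.** *There is a constant $C$, depending only on $P,Q,\rho$, such that*
$$p(\varepsilon,\delta)\le C\big((\varepsilon/\delta)^2+h(\delta)\big)$$
*for all $0<\delta\le\frac12$ and $0\le\varepsilon\le\delta$. If (N) holds, then there is $c>0$, depending only on $P,Q,\rho$, such that in the same range*
$$p(\varepsilon,\delta)\ge c\big((\varepsilon/\delta)^2+h(\delta)\big).$$

*Proof.* The letters $c,C$ denote positive constants that depend only on $P,Q,\rho$ and may change from line to line.

*Step 1: the upper bound.* The orthogonal projectors onto $\mathcal X(z)$ and $\mathcal Y(z)$ are smooth on $\widehat{\mathbb C}$. Let $B\ge1$ be a common Lipschitz constant with respect to $\chi$. Then $s_L$ and $s_R$ are $B$-Lipschitz for all $U,V$. The factorization $P=LDR$ for $|z|\le1$, and reversal for $|z|\ge1$, give
$$\sigma(z)\ge c\,\chi(z,\Lambda)^m.\tag{8}$$

For $\lambda\in\Lambda$, let $a_\lambda\le a_\lambda'$ be the numbers $s_L(\lambda),s_R(\lambda)$ in increasing order. They are positive almost surely. Let $\mathcal D_\lambda$ be the closed chordal disc around $\lambda$ of radius $\kappa a_\lambda$, where $\kappa=\min(\rho,1/(2B))$. On this disc,
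$$s_L\ge s_L(\lambda)/2,\qquad s_R\ge s_R(\lambda)/2,\qquad q\ge c.\tag{9}$$
For sufficiently large constants $C_1,C_2$, consider the following events:

- $\mathcal E_1$: $a_\lambda\le C_1\varepsilon/\delta$ for some $\lambda\in\Lambda$.
- $\mathcal E_2$: $a_\lambda^{m+1}a'_\lambda\le C_2\varepsilon$ for some $\lambda\in\Lambda$.
- $\mathcal E_3$: some accepted $\varepsilon$-triple has $z$ outside all discs $\mathcal D_\lambda$.

Outside $\mathcal E_1$, Lemma 4.1(1) and (9) show that every $\varepsilon$-triple with $z$ in one of the discs is accepted.

Outside $\mathcal E_2$, Lemma 4.1(3), (8), and (9) give
$$\sigma_{\min}(\widetilde P[z])\ge c\,a_\lambda^{m+1}a_\lambda'>\varepsilon\qquad(z\in\partial\mathcal D_\lambda).$$
So, if $\|\Delta\|_*\le\varepsilon$, the polynomials $\widetilde P+t\Delta$ with $0\le t\le1$ are regular and all have the same number of eigenvalues in $\mathcal D_\lambda$. By (9) and Theorem 3.3(1), this number is the algebraic multiplicity of $\lambda$ for $P$.

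Hence every output is correct outside $\mathcal E_1\cup\mathcal E_2\cup\mathcal E_3$. We estimate the three probabilities.

Lemma 5.1 gives $\operatorname{Prob}(\mathcal E_1)\le C(\varepsilon/\delta)^2$. Conditioning on $s_L(\lambda)$, it also gives
$$\operatorname{Prob}\big(s_R(\lambda)^{m+1}s_L(\lambda)\le C_2\varepsilon\big)\le C\varepsilon^{2/(m+1)}\,\mathbb E\big[s_L(\lambda)^{-2/(m+1)}\big].$$
The expectation is finite because $2/(m+1)\le1$. By symmetry and $\delta^{2/m}\le2h(\delta)$,
$$\operatorname{Prob}(\mathcal E_2)\le C\varepsilon^{2/(m+1)}\le C\big((\varepsilon/\delta)^2\big)^{1/(m+1)}h(\delta)^{m/(m+1)}.\tag{10}$$
This is at most $C((\varepsilon/\delta)^2+h(\delta))$.

Suppose that $z$ witnesses $\mathcal E_3$. Let $\lambda\in\Lambda$ be nearest to $z$, and choose $t=2^{-j}$, $j\ge0$, with $t/2<\chi(z,\lambda)\le t$. Then $a_\lambda\le t/\kappa$. By Lemma 4.1(2), (8), and $\varepsilon\le\delta$,
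$$\max(s_L(z),s_R(z))\le\beta:=C\delta t^{-m}.$$
For fixed $\lambda$ and $j$, such a point $z$ exists with probability at most $Ct^2\min(1,\beta^2)$. To see this, we distinguish two cases.

- If $\beta\ge t$, then $a_\lambda\le t/\kappa$ and $a'_\lambda\le(1+B)\beta$, and Lemma 5.1 applies directly.
- If $\beta<t$, cover the disc of radius $t$ around $\lambda$ by at most $C(t/\beta)^2$ fixed discs of radius $\beta$. At one of their centers, both $s_L$ and $s_R$ are at most $(1+B)\beta$. For each center this has probability at most $C\beta^4$.

Summing over $\lambda$ and $j$ yields
$$\operatorname{Prob}(\mathcal E_3)\le C\sum_{j\ge0}\min\big(4^{-j},\,\delta^24^{(m-1)j}\big)\le C\,h(\delta).\tag{11}$$
For the last inequality, split the sum where $2^{-j}$ crosses $\delta^{1/m}$. If $m\ge2$, both parts are geometric. If $m=1$, the first part has $O(\log(1/\delta))$ terms equal to $\delta^2$. This proves the upper bound.

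*Step 2: preparation for the lower bound.* By the symmetries of Section 2, we may assume that (N) holds for $S_R$ at a finite $\lambda_0$. We work in a small neighborhood of $\lambda_0$ on which $Q(z)$ and $Q(z)^{-1}$ are bounded. With $^+$ denoting the Moore–Penrose inverse, the function
$$H(z)=(z-\lambda_0)^mP(z)^+=R(z)^+\,(z-\lambda_0)^mD(z)^{-1}\,L(z)^+$$
extends continuously to $\lambda_0$, with a value $H_0\ne0$. By Lemma 3.1, $H_0$ vanishes on $\mathcal Y(\lambda_0)$, and its range is orthogonal to $\mathcal X(\lambda_0)$.

*Step 3: acceptance of a random eigenvalue.* We show that $p(\varepsilon,\delta)\ge c\,h(\delta)$.

Choose a unit vector $v_0\perp\mathcal X(\lambda_0)$ with $v_0^*H_0\neq0$ and $v_0^*S_R'(\lambda_0)\ne0$. This is possible because each condition excludes a proper subspace of $\mathcal X(\lambda_0)^\perp$. Choose $\xi\in\mathbb C^k$ with $v_0^*S_R'(\lambda_0)\xi\ne0$, and put $x_0=S_R(\lambda_0)\xi$. Let $V_0=[v_0\ V_1]$, where $V_1$ is an orthonormal basis of the orthogonal complement of $x_0$ in $\mathcal X(\lambda_0)$.

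Multiply $V_0^*S_R(\lambda)$ on the right by a nonsingular matrix with first column $\xi$. The first row and column of the product vanish at $\lambda_0$, the $(1,1)$ entry has a simple zero there, and the trailing block is nonsingular. So for $V=V_0$, the polynomial $f$ has a simple zero at $\lambda_0$. Moreover, replacing $v_0^*$ by $v_0^*+\zeta x_0^*$ turns $f(\lambda_0)$ into a nonzero constant times $\zeta$.

By the implicit function theorem, this zero continues to a zero $\alpha=\alpha(V)$ that is holomorphic in $V^*$, depends only on the range of $V$, and has nonzero derivative at $V_0$. We may thus use $\alpha$ as one of the local coordinates on $\mathbb G$. For any sufficiently small fixed neighborhood $\mathcal V$ of $V_0$, there is then $\rho_0>0$ such that
$$\mathbb E\big[\mathbf 1_{\mathcal V}\,\psi(\alpha)\big]\ge c\int_{|z-\lambda_0|<\rho_0}\psi(z)\,dA(z)\tag{12}$$
for all measurable $\psi\ge0$, where $dA$ is area measure.

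Fix $V\in\mathcal V$ with $\alpha\ne\lambda_0$. Since $f(\alpha)=0$, there is a unit vector $v=Vb$ orthogonal to $\mathcal X(\alpha)$. As $V\to V_0$, it tends to $v_0$ up to phase, because $\operatorname{range}V_0\cap\mathcal X(\lambda_0)^\perp=\operatorname{span}(v_0)$. Hence, for small $\mathcal V$, the vector $y_0=(P(\alpha)^+)^*v$ satisfies
$$y_0\perp\mathcal Y(\alpha),\qquad y_0^*P(\alpha)=v^*,\qquad\|y_0\|\ge c\,|\alpha-\lambda_0|^{-m}.$$

Let $0<t\le1$, and apply Lemma 5.1 to $U$ with $z=\alpha$ and $e=y_0/\|y_0\|$. With probability at least $t^2/2$ we have $c_0t\le s_L(\alpha)\le\gamma\le t$. On this event, a multiple $y_2$ of $y_1$ satisfies
$$y_2\in y_0+\mathcal Y(\alpha),\qquad U^*y_2=0,\qquad\|y_2\|=\|y_0\|/\gamma\ge\|y_0\|/t.$$
There is also $y_3\in\mathcal Y(\alpha)$ with $y_3^*UQ(\alpha)=-b^*$ and $\|y_3\|\le C/t$. For $y=y_2+y_3$ we obtain
$$y^*\widetilde P(\alpha)=v^*-b^*V^*=0,\qquad \|U^*y\|\le C,\qquad\|y\|\ge\frac{\|y_0\|-C}{t}\ge\frac{\|y_0\|}{2t},$$
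where the last inequality holds if $\mathcal V$ is small enough. Thus $\|U^*y\|/\|y\|\le C_3t\,|\alpha-\lambda_0|^m$ for a constant $C_3$. Since $f(\alpha)=0$, there is also a right eigenvector with $V^*x=0$.

Take $t=\min\big(1,\delta/(2C_3|\alpha-\lambda_0|^m)\big)$. Then an exact output, with $\Delta=0$, accepts $\alpha$. By Theorem 3.3 it almost surely accepts all true eigenvalues as well, so it is not correct. By (12),
$$p(\varepsilon,\delta)\ge c\int_{|\zeta|<\rho_0}\min\big(1,\delta^2|\zeta|^{-2m}\big)\,dA(\zeta)\ge c\,h(\delta).$$

*Step 4: rejection of a true eigenvalue.* In view of Step 3, it suffices to prove $p(\varepsilon,\delta)\ge c(\varepsilon/\delta)^2$ under the assumption
$$(\varepsilon/\delta)^2\ge K\,h(\delta),\tag{13}$$
where $K$ is a large constant. Put
$$z=\lambda_0+(K_1\delta)^{1/m},\qquad t=\frac{\varepsilon}{K_2\delta}\le\frac12.$$
The constants $K_1>0$ and $K_2\ge2$ are chosen below, and $K$ is chosen last. Let $\Pi(\cdot)$ denote the orthogonal projector onto $\mathcal Y(\cdot)$.

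Let $\mathcal E_4$ be the event that $s_R(\lambda_0)\ge c_0$, that $c_0t\le s_L(\lambda_0)\le t$, and that some unit vector $u=Ub$ satisfies
$$\|\Pi(\lambda_0)u\|=s_L(\lambda_0),\qquad\|H_0u\|\ge c_3.$$
By Lemma 5.1, the first two conditions hold together with probability at least $t^2/4$.

The distribution of $U$ is invariant under unitary matrices that act as the identity on $\mathcal Y(\lambda_0)$. A uniformly random such matrix preserves $s_L(\lambda_0)$. It rotates $(I-\Pi(\lambda_0))u$, which has norm at least $\sqrt3/2$, into a uniformly random direction in $\mathcal Y(\lambda_0)^\perp$. So the last condition has conditional probability at least $1/2$ if $c_3=c_3(P)>0$ is small. Therefore $\operatorname{Prob}(\mathcal E_4)\ge t^2/8$.

By (13), $|z-\lambda_0|\le K_1^{1/m}K_2(2/K)^{1/2}\,t$. For large $K$ we thus have $K_1\delta\le1$ and, on $\mathcal E_4$,
$$z\in\mathcal D_{\lambda_0},\qquad s_R(z)\ge c_0/2,\qquad\|\Pi(z)u\|\le2t,\qquad c_3/2\le\|H(z)u\|\le C.$$
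Put $x=-P(z)^+u+x_1$, where $x_1\in\mathcal X(z)$ is determined by $Q(z)V^*x=b$. The two summands are orthogonal, and $\|x_1\|\le C(1+\|P(z)^+u\|)$. Hence
$$\frac{c}{K_1\delta}\le\|x\|\le\frac{C}{K_1\delta},\qquad \widetilde P(z)x=-(I-\Pi(z))u+u=\Pi(z)u.$$
The unit vector $\hat x=x/\|x\|$ therefore satisfies
$$\|V^*\hat x\|\ge c_4K_1\delta,\qquad\|\widetilde P(z)\hat x\|\le C_4K_1\delta t,$$
with $c_4,C_4$ independent of $K,K_1,K_2$. Choose $K_1=1/c_4$ and $K_2=\max(2,C_4K_1)$. Then $\|V^*\hat x\|\ge\delta$. Furthermore, the constant matrix $\Delta=-\widetilde P(z)\hat x\hat x^*$ satisfies $\|\Delta\|_*\le\varepsilon$ and $(\widetilde P(z)+\Delta)\hat x=0$.

On $\mathcal E_4\setminus(\mathcal E_2\cup\mathcal E_3)$, the polynomial $\widetilde P+\Delta$ is regular. Form an output from its eigenvectors, using $\hat x$ at $z$. By Step 1, the discs contain exactly as many $z_i$ as $P$ has eigenvalues, and no $z_i$ outside them is accepted. As one triple inside is rejected, the output is not correct. By (10), (11), and (13),
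$$p(\varepsilon,\delta)\ge\Big(\frac1{8K_2^2}-CK^{-m/(m+1)}-CK^{-1}\Big)(\varepsilon/\delta)^2.$$
For large $K$ the factor in parentheses is positive. ∎

Minimizing over $\delta$ gives the following rates, where $\asymp$ denotes equality up to constant factors.

**Corollary 5.3.** *Assume (N). As $\varepsilon\to0$, the failure probability has the following orders.*

| | Default $\delta=\varepsilon^{1/2}$ of [15] | Best order for $\varepsilon\le\delta\le\frac12$ | Attained at |
|---|---|---|---|
| $m=1$ | $p\asymp\varepsilon\log(1/\varepsilon)$ | $p\asymp\varepsilon\sqrt{\log(1/\varepsilon)}$ | $\delta=\varepsilon^{1/2}(\log(1/\varepsilon))^{-1/4}$ |
| $m\ge2$ | $p\asymp\varepsilon^{1/m}$ | $p\asymp\varepsilon^{2/(m+1)}$ | $\delta=\varepsilon^{m/(m+1)}$ |

*Proof.* The values at the stated thresholds follow by substitution in Theorem 5.2. For optimality when $m\ge2$, note that $\varepsilon^{2/(m+1)}$ is a weighted geometric mean of $(\varepsilon/\delta)^2$ and $h(\delta)$. When $m=1$, the sum of these two terms is at least $2\varepsilon\sqrt{\log(1/\delta)}$, which settles the case $\delta\le\varepsilon^{1/4}$. For larger $\delta$ we have $h(\delta)\ge\varepsilon^{1/2}\log2$. ∎

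**Remark 5.4.** A defective eigenvalue may move by an amount of order $\varepsilon^{1/m}$. Nevertheless, for fixed $(U,V)\notin\Sigma$, Lemma 4.1(1) and (9) show that its test quantities are $O(\varepsilon)$. This is why long Jordan chains call for a smaller threshold: their main effect is to enlarge the region in which a random eigenvalue looks like a true one.

## 6. Conclusions

The factorization (4) extends the main theorem of [15] to arbitrary Jordan structure and identifies the exceptional perturbations. For uniformly distributed complex $U,V$, we have bounded the probability of being near this set and the probability that the eigenvector test fails. Under (N), the threshold $\varepsilon^{1/2}$ is optimal up to a logarithmic factor when all eigenvalues are semisimple, while $\varepsilon^{m/(m+1)}$ gives the best order when $m\ge2$.

All results assume that the normal rank is known exactly. The constants in Theorem 5.2 depend on the problem. The term $(\varepsilon/\delta)^2$ in its lower bound refers to worst-case backward errors, so a particular eigensolver may do better.

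## Appendix A. Tubes around hypersurfaces

Bounds for tubes around singular hypersurfaces of Grassmannians are asked for in [2]. The one we need follows from classical results and approximation by smooth hypersurfaces, a device used for real algebraic sets in [1].

We use the Heintze–Karcher inequality in the following form; see [11] and [9, Ch. 8]. *If $Z$ is a closed minimal submanifold of real codimension two in a compact Riemannian manifold of nonnegative sectional curvature, then the points at distance less than $t$ from $Z$ have volume at most $\pi t^2\operatorname{vol}(Z)$.* The theorems of Bertini and Wirtinger can be found in [10].

**Lemma A.1.** *Let $\Psi$ be homogeneous of degree $a\ge0$ in the $k\times k$ minors of $U$ and of degree $b\ge0$ in those of $V^*$. Suppose that its zero set $Z$ is not all of $\mathbb G\times\mathbb G$. Then, for independent uniformly distributed $U,V$ and all $t>0$,*
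$$\operatorname{Prob}\big(\operatorname{dist}((U,V),Z)<t\big)\le kr(a+b)\,t^2.$$

*Proof.* We may assume $a+b>0$. Complex conjugation is an isometry of $\mathbb G$, so we may use $\overline V$ as the second variable. Then $Z$ is a complex hypersurface.

The manifold $\mathbb G$ has complex dimension $\nu=kr$. As a symmetric space of compact type it has nonnegative sectional curvature, and so has $\mathbb G\times\mathbb G$. Under the Plücker embedding, the metric of $\mathbb G$ is induced by the Fubini–Study metric in which a projective line has area $\pi$. Hence, if $\omega_1,\omega_2$ are the Kähler forms of the two factors, then $\omega_i/\pi$ represents the hyperplane class of the $i$th factor.

Suppose first that $Z$ is smooth and that $\Psi$ vanishes to first order along it. As a complex submanifold of a Kähler manifold, $Z$ is minimal. It is Poincaré dual to $(a\omega_1+b\omega_2)/\pi$, so Wirtinger's theorem gives
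$$\operatorname{vol}(Z)=\frac1\pi\int_{\mathbb G\times\mathbb G}(a\omega_1+b\omega_2)\wedge\frac{(\omega_1+\omega_2)^{2\nu-1}}{(2\nu-1)!}
=\frac{a+b}{\pi}\int_{\mathbb G\times\mathbb G}\frac{\omega_1^\nu\wedge\omega_2^\nu}{\nu!\,(\nu-1)!}.$$
The right side equals $\pi^{-1}\nu(a+b)\operatorname{vol}(\mathbb G\times\mathbb G)$. The Heintze–Karcher inequality now proves the claim.

In general, the polynomials of bidegree $(a,b)$ form a linear system without base points on $\mathbb G\times\mathbb G$. By Bertini's theorem, $\Psi$ is a limit of polynomials $\Psi_j$ of the kind just treated. Let $Z_j$ be their zero sets.

Through each point of $Z$ there is a holomorphic disc on which $\Psi$ is not identically zero. By Hurwitz's theorem on this disc, the point is a limit of points of $Z_j$. Thus a point at distance less than $t$ from $Z$ is at distance less than $t$ from $Z_j$ for all large $j$. Fatou's lemma completes the proof. ∎
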